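# A DIRECT PROOF OF THE STRONG CONVERGENCE OF THE PERTURBED TIKHONOV'S ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *P. Tossings proved that the perturbed Tikhonov's algorithm converges strongly to the zero of minimal norm of a maximal monotone operator on a real Hilbert space. Her assumptions are that a zero exists, that the parameters $\lambda_n$ tend to infinity, that the errors tend to zero and that the perturbation is $o(1/\lambda_n)$ in the variational metrics. We deduce this theorem from one monotonicity inequality and the weak sequential compactness of bounded sets. The proof uses no lemma and does not pass through the nonperturbed algorithm.*

**Résumé.** — *P. Tossings a établi la convergence forte de l'algorithme de Tikhonov perturbé vers le zéro de norme minimale d'un opérateur maximal monotone d'un espace de Hilbert réel. Elle suppose qu'un zéro existe, que les paramètres $\lambda_n$ tendent vers l'infini, que les erreurs tendent vers zéro et que la perturbation est $o(1/\lambda_n)$ pour les métriques variationnelles. Nous déduisons ce théorème d'une seule inégalité de monotonie et de la compacité faible séquentielle, sans passer par l'algorithme non perturbé.*

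## 1. INTRODUCTION

Given a maximal monotone operator $T$ on a real Hilbert space $H$, we are concerned with the problem

(P) « Find $x\in H$ satisfying $0\in Tx$ ».

F. E. Browder [3] and B. Halpern [4] showed in 1967, in the language of nonexpansive mappings, that a solvable problem of this kind is approximated in norm by its regularizations. In terms of $T$, the point $(I+\lambda T)^{-1}0$ tends, as $\lambda\to+\infty$, to the solution of minimal norm. U. Mosco [8] then coupled regularization with an approximation of the data, for variational inequalities. In 1994, P. Tossings ([11], theorem (4.3)) proved that the convergence persists when $T$ is replaced, at step $n$, by a maximal monotone operator $T^n$ whose variational distances to $T$ are $o(1/\lambda_n)$, and a vanishing error is added.

Her proof has two stages. She first establishes the convergence of the nonperturbed algorithm. She then compares the two algorithms, using a result of [10] which changes the parameter of the variational metric from a fixed value to $\lambda_n$.

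We show that both stages can be dropped. The iterate is a resolvent of $T^n$ with parameter $\lambda_n$, and the hypothesis concerns a resolvent of $T^n$ with a fixed parameter. Each of them supplies a point of the graph of $T^n$, and the monotonicity inequality between these two points yields the whole theorem.

Section 2 fixes the notation and section 3 contains the complete proof. Section 4 collects its by-products. Section 5 compares it with the earlier arguments and says what it owes to them.

**Convention.** Throughout, $T$ and $T^n$ ($n\in\mathbb N^*$) are maximal monotone operators on $H$, and $S$ is the set of solutions of (P). The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence.

## 2. THE RESOLVENTS AND THE VARIATIONAL METRIC

For $\lambda>0$, the *resolvent* $J^T_\lambda=(I+\lambda T)^{-1}$ is single-valued and defined on all of $H$ (G. J. Minty [7]). We use only its definition,

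$$p=J^T_\lambda x\iff x-p\in\lambda Tp,\tag{2.1}$$

and the particular case

$$x=J^T_\lambda x\iff x\in S.\tag{2.2}$$

DEFINITION 2.1 ([11]) : *For $\lambda>0$ and $\rho\ge0$, the variational metric is given by*

$$\delta_{\lambda,\rho}(T^n,T)=\sup_{\|x\|\le\rho}\big\|J^{T^n}_\lambda x-J^T_\lambda x\big\| .$$

Two elementary facts about $H$ will be needed. Every bounded sequence has a weakly convergent subsequence. If $a_n\rightharpoonup a$ and $b_n\to b$, then $(a_n)$ is bounded and $\langle a_n,b_n\rangle\to\langle a,b\rangle$.

## 3. THE PERTURBED TIKHONOV'S ALGORITHM

Given parameters $\lambda_n>0$ and errors $e_n\in H$, the algorithm is the rule

(PTR) $\qquad x_n=J^{T^n}_{\lambda_n}0+e_n,\quad\forall n\in\mathbb N^*.$

The following statement is theorem (4.3) of [11]. The fixed parameter, written $\underline\lambda$ there, is called $\mu$ here. It has to be strictly positive for the metric to be defined.

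THEOREM 3.1 : *Assume $S\neq\emptyset$ and*

(i) $\lambda_n>0$ *for all $n$, and* $\lambda_n\to+\infty$ ;

(ii) *for some $\mu>0$ and every $\rho\ge0$,* $\ \lambda_n\,\delta_{\mu,\rho}(T^n,T)\to0$ ;

(iii) $e_n\to0$.

*Then $S$ has exactly one element of minimal norm, and the sequence $(x_n)$ given by* (PTR) *converges strongly to it.*

*Proof :* Write $J=J^T_\mu$ and $J_n=J^{T^n}_\mu$. Since $\|J_nx-Jx\|\le\delta_{\mu,\|x\|}(T^n,T)$, hypotheses (i) and (ii), together with (2.2), give

$$J_nx\to Jx,\quad\forall x\in H,\tag{3.1}$$

$$\lambda_n(J_nx-x)\to0,\quad\forall x\in S.\tag{3.2}$$

By (iii), it suffices to study $u_n=J^{T^n}_{\lambda_n}0$. For $x\in H$, set

$$p_n=J_nx,\qquad q_n=\frac{\lambda_n}{\mu}\,(p_n-x).$$

By (2.1), we have $-u_n\in\lambda_nT^nu_n$ and $-q_n\in\lambda_nT^np_n$. As $T^n$ is monotone,

$$\boxed{\ \langle u_n-p_n,\ u_n-q_n\rangle\le0.\ }\tag{3.3}$$

The rest of the proof consists in passing to the limit in (3.3).

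**Part 1.** *The sequence $(u_n)$ is bounded, and*

$$\limsup_{n\to+\infty}\ \langle u_n-x,\ u_n\rangle\le0,\quad\forall x\in S.\tag{3.4}$$

Take $x\in S$. Then $p_n\to x$ and $q_n\to0$, by (3.2). Inequality (3.3) can be written $\|2u_n-p_n-q_n\|\le\|p_n-q_n\|$, so $(u_n)$ is bounded. Replacing $p_n$ and $q_n$ by their limits therefore changes the left side of (3.3) by $o(1)$, which gives (3.4).

**Part 2.** *If $u_n\rightharpoonup w$ along a subsequence, then $w\in S$.*

Take $x=w$ and multiply (3.3) by $\mu/\lambda_n$:

$$\Big\langle u_n-J_nw,\ \frac{\mu}{\lambda_n}u_n+w-J_nw\Big\rangle\le0 .$$

Along the subsequence, by (i) and (3.1), the first factor tends weakly to $w-Jw$ and the second tends strongly to $w-Jw$. Hence $\|w-Jw\|^2\le0$, that is, $w\in S$.

**Part 3.** *Such a subsequence converges strongly, and $w$ is the only element of minimal norm in $S$.*

Along the subsequence, $\langle u_n-x,u_n\rangle=\|u_n-w\|^2-\langle x-w,w\rangle+o(1)$. So (3.4) gives

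$$0\le\limsup\|u_n-w\|^2\le\langle x-w,\ w\rangle,\quad\forall x\in S.$$

The choice $x=w$, allowed by part 2, gives the strong convergence. For any $x\in S$, the inequality $\langle x-w,w\rangle\ge0$ gives $\|x\|^2\ge\|w\|^2+\|x-w\|^2$, which proves the second claim.

Being bounded, every subsequence of $(u_n)$ thus has a further subsequence converging strongly to the element of minimal norm of $S$. The whole sequence therefore converges to that element. ■

*Remark 3.2 :* Inequality (3.3) says that $u_n$ lies in the closed ball with diameter $[p_n,q_n]$. When $x$ is a solution, these balls tend to the ball with diameter $[x,0]$. When it is not, they flatten to a half-space which excludes $x$. These two cases are parts 1 and 2.

## 4. SOME CONSEQUENCES OF THE PROOF

Taking $T^n=T$ and $e_n=0$ in theorem (3.1) gives the convergence of the nonperturbed algorithm ([11], theorem (3.2)). The proof also shows that no uniformity on balls is required.

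COROLLARY 4.1 : *Assume* (i), (iii) *and, for some $\mu>0$, condition* (3.1). *Then every weak cluster point of $(x_n)$ belongs to $S$.*

*If* (3.2) *also holds for this $\mu$, then $(x_n)$ is bounded if and only if $S\ne\emptyset$. In that case, it converges strongly to the element of minimal norm of $S$.*

*Proof :* The sequences $(x_n)$ and $(u_n)$ have the same weak cluster points, and part 2 uses only (i) and (3.1). This proves the first assertion, and shows that $S\neq\emptyset$ when $(x_n)$ is bounded. If $S\ne\emptyset$, the proof of theorem (3.1) applies, since it uses (ii) only through (3.1) and (3.2). ■

For maximal monotone operators, (3.1) is equivalent to the graph-convergence of $(T^n)$ to $T$ (H. Attouch [1], chapter 3). Corollary (4.1) thus contains theorem (4.1) and remarks (3.3) and (4.4) of [11].

*Remark 4.2 :* Conditions (3.1) and (3.2) together are strictly weaker than (ii). On $H=\mathbb R$, take $Tx=x-1$ and $T^n=(1+1/\lambda_n)T$. Then (3.1) holds, and so does (3.2), because $S=\{1\}$ and $J_n1=1$. However, for every $\mu>0$,

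$$\lambda_n\,\delta_{\mu,0}(T^n,T)\to\frac{\mu}{(1+\mu)^2}\neq0 .$$

*Remark 4.3 :* Mere boundedness of $\lambda_n\delta_{\mu,\rho}(T^n,T)$ would not suffice. On $H=\mathbb R$, take $T=0$, $T^nx=1/\lambda_n$ and $e_n=0$. Then $\lambda_n\delta_{\mu,\rho}(T^n,T)=\mu$ and $x_n=-1$, whereas the solution of minimal norm is $0$.

## 5. COMPARISON WITH THE EARLIER PROOFS

Set $y_\lambda=J^T_\lambda0$. The proof in [11] shows that $S$ is closed and convex and selects its element of minimal norm. It then proves the convergence of $y_{\lambda_n}$, using the nonexpansiveness of the resolvents, the weak-strong closedness of the graph and the weak lower semicontinuity of the norm. Finally it passes to $x_n$ by means of corollary (3.10) of [10], which is not reproved there.

Both stages can be shortened with known tools. The shortest version that we know runs as follows.

a) One uses the argument of B. Halpern [4], whose idea A. Sipoş [9] traces to G. J. Minty. Monotonicity gives
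$$\|y_{\lambda'}-y_\lambda\|^2\le\|y_{\lambda'}\|^2-\|y_\lambda\|^2\qquad(\lambda<\lambda'),$$
and the same inequality with a solution in place of $y_{\lambda'}$. The norms increase and are bounded, so the curve satisfies the Cauchy criterion. Its limit is a solution because the graph is closed, and the second inequality shows that its norm is minimal.

b) For $\lambda_n\ge\mu$, the resolvent identity (see [2], chapter 23) exhibits $y_{\lambda_n}$ and $u_n$ as the fixed points of $x\mapsto J(t_nx)$ and $x\mapsto J_n(t_nx)$, where $t_n=1-\mu/\lambda_n$. Since resolvents are nonexpansive, these maps are strict contractions. Comparing their fixed points gives
$$\|u_n-y_{\lambda_n}\|\le\frac{\lambda_n}{\mu}\,\delta_{\mu,\rho}(T^n,T),\qquad\rho=\sup_\lambda\|y_\lambda\|.$$

This route avoids weak compactness and yields an explicit estimate, which ours does not. But it still consists of a convergence theorem and a separate stability theorem, proved by different means. It also needs the uniformity in (ii), because it compares $J_n$ and $J$ at points which move with $n$.

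Section 3 has one sequence and one inequality. It uses neither the curve $(y_\lambda)$, the resolvent identity, the nonexpansiveness of the resolvents, the closedness of the graph, the convexity of $S$ nor the projection theorem. The operator $T$ enters only through (2.2).

The general pattern of our argument is that of F. E. Browder [3]: extract a weak limit, show that it is a solution, and obtain strong convergence by testing against a solution. Testing monotonicity at the resolvent of the limit point, as in part 2, is a form of Minty's classical device. For $T^n=T$, our proof is a trimmed version of Browder's, and we claim no advantage over a) in that case.

Tying the speed of the approximation to the regularization parameter, as in (3.2), goes back at least to U. Mosco [8]. Convergence criteria for the resolvents of a sequence of maximal monotone operators have been given by T. Ibaraki, Y. Kimura and W. Takahashi [5] and by Y. Kimura [6]. We have not compared these criteria in detail with corollary (4.1), and we claim no priority for its statement.

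The contribution of this note is the choice of the test pair $(p_n,q_n)$ in (3.3). With it, the perturbed theorem is proved in the same few lines as the nonperturbed one.

## REFERENCES

[1] H. ATTOUCH, 1984, *Variational convergence for functions and operators*, Pitman, London.

[2] H. H. BAUSCHKE, P. L. COMBETTES, 2017, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, second edition, Springer.

[3] F. E. BROWDER, 1967, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, *Arch. Rational Mech. Anal.*, **24**, 82-90.

[4] B. HALPERN, 1967, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.*, **73**, 957-961.

[5] T. IBARAKI, Y. KIMURA, W. TAKAHASHI, 2003, Convergence theorems for generalized projections and maximal monotone operators in Banach spaces, *Abstr. Appl. Anal.*, **2003**, 10, 621-629.

[6] Y. KIMURA, 2005, On equivalent conditions for the strong convergence of resolvents of a sequence of maximal monotone operators (in Japanese), *RIMS Kôkyûroku*, **1415**, 139-145.

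[7] G. J. MINTY, 1962, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.*, **29**, 341-346.

[8] U. MOSCO, 1969, Convergence of convex sets and of solutions of variational inequalities, *Advances in Math.*, **3**, 510-585.

[9] A. SIPOŞ, 2021, *Abstract strongly convergent variants of the proximal point algorithm*, arXiv:2108.13994.

[10] P. TOSSINGS, 1991, Convergence variationnelle et opérateurs maximaux monotones d'un espace de Hilbert réel, *Bull. Soc. Roy. Sc. de Liège*, **60**, 103-132.

[11] P. TOSSINGS, 1994, The perturbed Tikhonov's algorithm and some of its applications, *M2AN Modél. Math. Anal. Numér.*, **28**, 2, 189-221.
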